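# Numerically Stable Sparse Gaussian Processes for Arbitrary Kernels via Multiscale Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Gaussian process needs inducing points which summarize the data accurately and have a well-conditioned kernel matrix. Guarantees based on minimum separation reconcile these requirements for stationary kernels in low dimension. In this work, we show that they can be reconciled for every kernel and every dataset. Given a rank $R$ and a tolerance $\varepsilon$, a deterministic polynomial-time algorithm selects a near-optimal number of data points whose error is within $\varepsilon$ of the best rank-$R$ approximation. The smallest eigenvalue of their kernel matrix is at least a constant times $\varepsilon^9/\log^{10}(R+3)$, whereas previous general guarantees lose a polynomial factor in the number of points. Their condition number is optimal in the worst case, up to logarithms and powers of $\varepsilon$. We also prove that any kernel matrix of bounded norm can be pruned, at small cost in accuracy, to one whose condition number does not depend on its size. This gives size-independent stability for all uniformly continuous correlation kernels with spatial decay, stationary or not.

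## 1. Introduction

Inducing point methods scale Gaussian processes to large datasets by conditioning on function values at $M$ locations $\boldsymbol z$ (Titsias, 2009). Using them requires solving linear systems in the kernel matrix $K_{\boldsymbol{zz}}$. Accuracy asks that the values at $\boldsymbol z$ nearly determine the process on the data. Numerical stability asks that they be far from determining one another.

Terenin et al. (2024) study this tension. They show that minimum separation bounds the condition number independently of data size for stationary kernels with spatial decay, and construct separated points using cover trees. Their lower eigenvalue bound rests on Fourier analysis, and they conjecture an analog for non-stationary kernels. In their experiments, the most accurate inducing points are among the least stable. This raises a basic question: *for a general kernel and dataset, do inducing points which are both accurate and stable exist at all?*

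Three lines of work bear on this question.

* *Column subset selection* gives error within a factor $1+\eta$ of the best rank-$R$ approximation using $O(R/\eta)$ points, which is the optimal order (Guruswami and Sinop, 2012; Boutsidis et al., 2014; see also Epperly, 2026). These results do not control conditioning.
* *Rank-revealing factorizations* control both error and conditioning, but lose polynomial factors in the matrix dimensions (Gu and Eisenstat, 1996; Gu and Miranian, 2004). The same is true of the floating-point analysis of Bucci et al. (2025).
* *Restricted invertibility* gives large submatrices with dimension-free conditioning (Bourgain and Tzafriri, 1987; Vershynin, 2001; Tropp, 2009; Spielman and Srivastava, 2012; Naor and Youssef, 2016; Marcus et al., 2017). These results count the selected columns. For flat spectra, a large count implies a small error, as in Casazza (1999). In general it does not, since one omitted direction can carry half of the variance.

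We answer the question affirmatively. We (i) prove that near-optimal accuracy and stability can be achieved together for arbitrary kernels, with no dependence on input dimension. To do so, we (ii) introduce *multiscale pruning*, which applies restricted invertibility at every scale of the spectrum, in an order that prevents the losses from multiplying. We then (iii) prove a form of the non-stationary conjecture in which points may be discarded, and show that discarding cannot be avoided in this generality. Finally, we (iv) show which features of these guarantees are necessary.

## 2. Gaussian Processes

Let $f\sim\mathrm{GP}(0,k)$ on a set $X$. Let $x_1,\dots,x_N$ be data points with weights $p_i\ge0$ summing to one. In regression, $p_i=1/N$.

We assume throughout that $k(x,x)=1$. For other kernels, apply our results to the correlation kernel with $p_i\propto k(x_i,x_i)$. Errors are then relative to the trace, and eigenvalue bounds hold after diagonal scaling.

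Fix unit vectors $\varphi_i\in\mathbb R^N$ with $\langle\varphi_i,\varphi_l\rangle=k(x_i,x_l)=K_{il}$. For an index set $S$, let $\Phi_S$ be the matrix with columns $\varphi_i$, $i\in S$, and let $\langle S\rangle$ be their span, so that $K_{SS}=\Phi_S^T\Phi_S$. We write $P_W$ for the orthogonal projection onto $W$, and $\lesssim$ for inequality up to an absolute constant. Running times refer to exact arithmetic, with eigendecomposition and univariate root finding as primitives.

### 2.1 Inducing Points

We take $\boldsymbol z=(x_i)_{i\in S}$, so that $K_{\boldsymbol{zz}}=K_{SS}$.

**Definition 1.** The *error* of $S$ is the average conditional variance
$$\operatorname{err}(S)=\sum_i p_i\operatorname{Var}\big(f(x_i)\mid f(\boldsymbol z)\big)=\sum_i p_i\operatorname{dist}^2(\varphi_i,\langle S\rangle).$$

This quantity determines the quality of the variational approximation up to a factor of two.

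**Result 2.** Let $p_i=1/N$, and draw the observations from the model with noise variance $\sigma^2$. The expected Kullback–Leibler divergence from the optimal variational posterior to the true posterior, divided by $N$, lies between $\operatorname{err}(S)/(2\sigma^2)$ and $\operatorname{err}(S)/\sigma^2$.

*Proof.* Burt et al. (2019, Lemma 2). ∎

Let $C=\sum_ip_i\varphi_i\varphi_i^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, which sum to one. For an integer $R\ge1$, define
$$\tau_R=\sum_{i>R}\lambda_i,\qquad\qquad \kappa=3+R\lambda_1 .$$
No $R$ linear functionals of $f$ achieve error below $\tau_R$. We always have $\kappa\le R+3$. For uniform weights, $\kappa=3+\frac RN\lambda_{\max}(K)$.

### 2.2 Instability in Accurate Approximations

We measure stability by $\lambda_{\min}(K_{SS})$ and by $\operatorname{cond}(K_{SS})=\lambda_{\max}(K_{SS})/\lambda_{\min}(K_{SS})$. Adding jitter bounds the former, but changes the approximation. We study the unmodified matrix, beginning with three limits on what can be guaranteed.

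**Proposition 3.** Each of the following occurs with uniform weights and $\tau_R=0$.

(a) For arbitrarily large $\kappa$, there is a kernel matrix for which $\operatorname{err}(S)\le1/4$ forces $\operatorname{cond}(K_{SS})\ge\kappa/3$.

(b) For every $\varepsilon\le1/64$, there is a kernel matrix with $\kappa\le8$ for which $\operatorname{err}(S)\le\varepsilon$ forces $\lambda_{\min}(K_{SS})\lesssim\varepsilon^2$.

(c) For every $N\ge2$, there is a kernel matrix with $\kappa\le5$ for which making *every* conditional variance smaller than $1/2$ forces $\operatorname{cond}(K_{SS})=N+1$.

*Proof.* Appendix D. ∎

A general bound on the condition number must therefore contain a factor of $\kappa$ and a power of $1/\varepsilon$. By (c), it must also concern the average variance. A method that runs until the largest variance is small, as pivoted Cholesky often does, cannot satisfy such a bound.

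## 3. Numerical Stability for Arbitrary Kernels

### 3.1 Simultaneous Accuracy and Stability

Our main result says that, up to logarithms and the value of the exponent, there are no other obstructions.

**Theorem 4.** For every kernel, dataset, $R\ge1$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds a set $S$ with
$$\operatorname{err}(S)\le\tau_R+\varepsilon,\qquad\qquad |S|\lesssim R\Big(1+\frac{\tau_R}{\varepsilon}\Big),$$
$$\lambda_{\min}(K_{SS})\gtrsim\frac{\varepsilon^9}{\log^{10}\kappa},\qquad\qquad \operatorname{cond}(K_{SS})\lesssim\kappa\Big(\frac{\log\kappa}{\varepsilon}\Big)^{11}.$$

*Proof.* Appendix C.1. ∎

Taking $\varepsilon=\eta\tau_R$ with $\eta<1$ gives error $(1+\eta)\tau_R$ using $O(R/\eta)$ points. Up to a constant, stability therefore costs nothing in the worst-case number of inducing points.

**Corollary 5.** Suppose some $R$ linear functionals of $f$ achieve error at most $\varepsilon$. Then $O(R)$ data points achieve error at most $2\varepsilon$, with
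$$\lambda_{\min}(K_{\boldsymbol{zz}})\gtrsim\varepsilon^9/\log^{10}(R+3).$$
In the setting of Result 2, the expected divergence per observation is at most $2\varepsilon/\sigma^2$.

*Proof.* We have $\tau_R\le\varepsilon$. Combine Theorem 4 with Result 2. ∎

For comparison, the classical maximum-volume argument, recalled in Lemma 9, gives $\lambda_{\min}\ge\varepsilon/(2M)$. That bound is better when $M$ is small relative to $1/\varepsilon$. Corollary 5 addresses large domains and high dimensions, where $M$ is large, and improves the dependence on it from polynomial to polylogarithmic.

### 3.2 Inducing Points via Multiscale Pruning

Restricted invertibility stabilizes a set of candidates by deleting a small fraction of them. The deleted directions may carry most of the variance. We therefore keep a smaller pool of candidates to restore those directions, a still smaller pool to back up that one, and so on.

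Each pool must be large enough to repair the losses of the one before it, so we cannot afford to select points orthogonally to an adjacent pool. Selecting from the pools in order of size then gives a triangular system whose inverse can grow exponentially with the number of pools.

We avoid this with an interleaved order, reminiscent of red–black orderings for linear systems. Let $Q_1,\dots,Q_J$ be index sets, called *pools*, of sizes $n_j$. Set $Q_j=\emptyset$ for all other $j$. Give an even level $j$ priority $j$ and an odd level priority $j-\frac32$, and visit the levels by decreasing priority. For $J=6$, the order is $6,4,5,2,3,1$. It has two properties.

* **(O1)** Level $l$ comes after level $j$ whenever $l\le j-2$.
* **(O2)** Every odd level comes after both of its neighbors.

Fix $\gamma,\delta\in(0,1)$ and $\Lambda\ge1$. Define
$$H_j=\langle Q_1\cup\dots\cup Q_j\rangle,\qquad A_j=\sum_{i\in Q_{j-1}\cup Q_{j+1}}\varphi_i\varphi_i^T,\qquad Z_j=H_{j-2}+Y_j,$$
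where $H_j=\{0\}$ for $j\le0$, and $Y_j$ is spanned by the eigenvectors of $A_j$ with eigenvalue greater than $\Lambda$. Since $\operatorname{tr}A_j\le n_{j-1}+n_{j+1}$,
$$\dim Z_j\le\sum_{l\le j-2}n_l+\frac{n_{j-1}+n_{j+1}}{\Lambda}.\tag{1}$$

**Algorithm 1 (Multiscale pruning).** Start from $S=\emptyset$. For each level $j$, in the order above:

1. Set $W_j=\langle S\rangle^\perp$, and $\psi_i=P_{W_j\cap Z_j^\perp}\varphi_i$ for $i\in Q_j$.
2. Using Lemma 9, choose $T_j\subseteq Q_j$ whose vectors $\psi_i$ approximately span all the others.
3. Using Lemma 10, prune $T_j$ to a stable subset $F_j$.
4. Add $F_j$ to $S$.

Appendix B specifies two versions of step 3. The first has better exponents, and the second removes all dependence on the number of levels.

**Theorem 6.** For the output $S$ of Algorithm 1, there are subspaces $U_j$ such that
$$\operatorname{dist}^2(\varphi_i,\langle S\rangle+U_j)\le\gamma\qquad\text{for all }j\text{ and all }i\in Q_j.\tag{2}$$
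The two versions satisfy, respectively,

(a) $\dim U_j\le2\delta n_j+\dim Z_j$ and $K_{SS}\succeq\dfrac{\gamma^2\delta^2}{7J\Lambda}I$,

(b) $\dim U_j\le8\delta n_j+5\dim Z_j$ and $K_{SS}\succeq\dfrac{\gamma^4\delta^8}{56\Lambda}I$.

*Proof.* Appendix B. ∎

### 3.3 Stability without Stationarity

Version (b) turns an upper eigenvalue bound into a lower one. The weights below are arbitrary, which matters because they will represent the number of data points in each cluster.

**Theorem 7.** Suppose $\lambda_{\max}(K)\le\Lambda$. For all weights $p$ and all $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds $S$ with
$$\operatorname{err}(S)\le\varepsilon,\qquad\qquad\lambda_{\min}(K_{SS})\gtrsim\varepsilon^{20}/\Lambda^{17}.$$

*Proof.* Appendix C.2. ∎

Following Terenin et al. (2024), a kernel on $X\subseteq\mathbb R^d$ has *spatial decay* if $|k(x,x')|\le\omega(\|x-x'\|)$ for a decreasing function $\omega(r)=O(r^{-d}\log^{-2}r)$. They prove in their Section 3.1 that, for such kernels, the kernel matrices of all $h$-separated sets have largest eigenvalue at most some constant $\Lambda(k,h)$.

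The corresponding lower bound can fail without stationarity. Let $g(x)=x-\min(1,\max(0,x))$ and $k(x,x')=\max(0,1-|g(x)-g(x')|)$. This kernel is Lipschitz and has finite range, but its matrix on $\{0,1\}$ is singular. Pruning repairs every failure of this kind.

**Corollary 8.** Let $k$ be uniformly continuous with spatial decay, and let $\varepsilon\in(0,1)$. There is a constant $C_{k,\varepsilon}$ such that every dataset, of any size and density, contains inducing points with error at most $\varepsilon$ and $\operatorname{cond}(K_{\boldsymbol{zz}})\le C_{k,\varepsilon}$. They can be found in polynomial time.

*Proof.* Choose $h$ so that $\|x-x'\|\le h$ implies $2-2k(x,x')\le\varepsilon/4$. Take a maximal $h$-separated subset of the data, and move each point's weight to its nearest point in that subset. Apply Theorem 7 to the subset, with $\Lambda=\Lambda(k,h)$ and tolerance $\varepsilon/4$. If $x_i$ was moved to $x_l$, then
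$$\operatorname{dist}^2(\varphi_i,\langle S\rangle)\le2\|\varphi_i-\varphi_l\|^2+2\operatorname{dist}^2(\varphi_l,\langle S\rangle)\le\varepsilon/2+2\operatorname{dist}^2(\varphi_l,\langle S\rangle).$$
Averaging over $i$ gives the error bound. ∎

## 4. Conclusion

Accurate and stable inducing points exist for every kernel and dataset, and can be found in polynomial time. Under spatial decay, the condition number can be made independent of the data without assuming stationarity.

Several questions remain open. Our exponents are probably far from sharp, since the best lower bound we have is the exponent two of Proposition 3(b). We do not know whether the logarithm in Theorem 4 is needed. Finally, the selection procedure is analyzed in exact arithmetic and uses the full kernel matrix, and we have not evaluated it experimentally.

## Appendix A. Selection at a Single Scale

The three tools in this appendix are known in substance. The first is the local maximum-volume argument behind rank-revealing factorizations (Gu and Eisenstat, 1996).

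**Lemma 9.** Let $(\psi_i)_{i\in Q}$ have norm at most one, and let $\gamma\in(0,1)$. In polynomial time, one can find $T\subseteq Q$ such that every $\psi_i$ has squared distance at most $\gamma$ from $\operatorname{span}(\psi_l)_{l\in T}$, and the Gram matrix $G$ of $(\psi_l)_{l\in T}$ is invertible with $\operatorname{tr}G^{-1}\le2|T|/\gamma$.

*Proof.* Starting from $T=\emptyset$, make either of the following moves for as long as possible.

* Add a vector whose squared distance from the current span exceeds $\gamma$.
* Remove a vector whose squared distance from the span of the other selected vectors is below $\gamma/2$.

Each move multiplies $(\sqrt2/\gamma)^{|T|}\det G$ by at least $\sqrt2$. This quantity starts at one and is at most $(\sqrt2/\gamma)^{|Q|}$, so there are $O(|Q|\log(2/\gamma))$ moves. At termination the distance bound holds. Moreover, $1/(G^{-1})_{ii}$ is the squared distance of $\psi_i$ from the span of the other selected vectors, so it is at least $\gamma/2$. ∎

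The second is restricted invertibility. We prove the form we need using the barrier method of Spielman and Srivastava (2012). See Ravichandran (2020) for related estimates on principal submatrices.

**Lemma 10.** Let $G\succeq0$, $b>0$ and $s\ge0$, with $G+sI$ invertible. In polynomial time, one can delete at most $(b+s)\operatorname{tr}(G+sI)^{-1}$ indices so that the remaining set $F$ satisfies $G_{FF}\succeq bI$.

*Proof.* For a set $F$, call $\beta$ *admissible* if $\beta<b$ and $G_{FF}\succ\beta I$. Define
$$\Psi(F)=\inf_{\beta\text{ admissible}}(b-\beta)\operatorname{tr}(G_{FF}-\beta I)^{-1}\ge0.$$
We show by induction on $|F|$ that at most $\Psi(F)$ deletions from $F$ suffice. The claim follows, since $\beta=-s$ is admissible for the full index set.

If $F$ is empty or $G_{FF}\succeq bI$, delete nothing. Otherwise, if $\Psi(F)\ge|F|$, delete everything.

In the remaining case, $\lambda_{\min}(G_{FF})<b$ and $\Psi(F)<|F|$. The expression defining $\Psi(F)$ tends to $|F|$ as $\beta\to-\infty$, and to infinity as $\beta\uparrow\lambda_{\min}(G_{FF})$. Its infimum is therefore attained at a stationary point $\beta$. With $B=(G_{FF}-\beta I)^{-1}$, stationarity reads $\operatorname{tr}B=(b-\beta)\operatorname{tr}B^2$. Hence some $i\in F$ satisfies $(b-\beta)(B^2)_{ii}\ge B_{ii}$.

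By the Schur complement formula, deleting $i$ lowers $\operatorname{tr}B$ by $(B^2)_{ii}/B_{ii}$, and $\beta$ remains admissible. Thus $\Psi(F\setminus\{i\})\le\Psi(F)-1$. ∎

The third is the stable-rank form of the sparsification theorem of Batson et al. (2012).

**Result 11.** There is an absolute constant $c_0\ge1$ with the following property. Suppose $\sum_iu_iu_i^T\preceq I$ and $\sum_i\|u_i\|^2\le m$, where $m\ge1$. Then a deterministic polynomial-time algorithm finds weights $w_i\ge0$, at most $c_0m$ of them non-zero, such that $\|\sum_i(w_i-1)u_iu_i^T\|\le1/2$.

*Proof.* Cohen et al. (2016, Section 4). ∎

## Appendix B. Multiscale Pruning

Here we prove Theorem 6. The sets $F_j$ are disjoint, because a previously selected index has $\psi_i=0$. In both versions, define
$$U_j=Z_j+\langle T_j\setminus F_j\rangle.$$
Then $\langle S\rangle+U_j$ contains $W_j^\perp+Z_j+\langle T_j\rangle$, so (2) follows from Lemma 9. Write $G_j$ for the Gram matrix of $(\psi_i)_{i\in T_j}$, which satisfies $\operatorname{tr}G_j^{-1}\le2n_j/\gamma$.

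### B.1 Combining the Levels

**Lemma 12.** Let $0<b\le1$. Suppose that each level has a matrix $V_j$ with columns in $W_j\cap Z_j^\perp$, such that $V_j^T\Phi_{F_j}=I$ and $\|V_j\|^2\le1/b$. Let $V=[V_1,\dots,V_J]$. Then
$$K_{SS}\succeq\frac{b}{7\Lambda\|V\|^2}I.$$

*Proof.* We have $V_j^T\Phi_{F_l}=0$ if level $l$ precedes level $j$, by the definition of $W_j$. The same holds if $l\le j-2$, by the definition of $Z_j$. By (O1) and (O2), the only remaining case with $l\ne j$ is that $j$ is even and $l=j\pm1$.

Let $g=\sum_j\Phi_{F_j}a_j$. It follows that
$$V_j^Tg=\begin{cases}a_j,& j\text{ odd},\\ a_j+V_j^T(\Phi_{F_{j-1}}a_{j-1}+\Phi_{F_{j+1}}a_{j+1}),& j\text{ even}.\end{cases}$$
Because the columns of $V_j$ are orthogonal to $Y_j$,
$$\|V_j^T\Phi_{F_{j-1}\cup F_{j+1}}\|^2\le\|V_j^TA_jV_j\|\le\Lambda/b .$$
Each odd level has two neighbors. Summing over the levels of each parity gives
$$\|a_{\rm odd}\|^2\le\|V^Tg\|^2,\qquad\qquad \|a_{\rm even}\|^2\le2\|V^Tg\|^2+\frac{4\Lambda}{b}\|a_{\rm odd}\|^2 .$$
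Hence $\|a\|^2\le(7\Lambda/b)\|V\|^2\|g\|^2$, and $\|g\|^2=a^TK_{SS}a$. ∎

### B.2 Version (a)

In step 3, apply Lemma 10 to $G_j$ with $s=0$ and $b=\gamma\delta$. This deletes at most $2\delta n_j$ indices, which gives the bound on $\dim U_j$.

Let $D$ have columns $\psi_i$, $i\in F_j$, and set $V_j=D(D^TD)^{-1}$. This satisfies the hypotheses of Lemma 12, and $\|V\|^2\le J/b$. Therefore $K_{SS}\succeq\frac{b^2}{7J\Lambda}I$, as claimed. ∎

### B.3 Version (b)

To remove the factor $J$, we construct the matrices $V_j$ as projections of matrices whose ranges are orthogonal across levels of equal parity. Define
$$E_j=\{u\in H_j:\ u\perp H_{j-2},\ P_{W_j}u\perp Z_j\},$$
which has codimension at most $2\dim Z_j$ in $H_j$. Let $G_j'$ be the Gram matrix of the vectors $\chi_i=P_{E_j}P_{W_j}\varphi_i$, $i\in T_j$.

*Step 1: $G'_j$ has few small eigenvalues.* For $a\in\mathbb R^{T_j}$, write $g=P_{W_j}\Phi_{T_j}a$. Impose the following linear conditions on $a$.

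* It is orthogonal to the eigenvectors of $G_j$ with eigenvalue below $\gamma\delta$. There are at most $\gamma\delta\operatorname{tr}G_j^{-1}\le2\delta n_j$ of these. Then $\|g\|^2\ge a^TG_ja\ge\gamma\delta\|a\|^2$.
* It is orthogonal to the eigenvectors of $K_{T_jT_j}$ with eigenvalue above $1/\delta$. There are at most $\delta n_j$ of these. Then $\|\Phi_{T_j}a\|^2\le\|a\|^2/\delta$.
* It satisfies $P_{H_j}g\in E_j$. This is at most $2\dim Z_j$ conditions. Then $a^TG_j'a=\|P_{H_j}g\|^2$.

Since $\Phi_{T_j}a\in H_j$, we have $\|g\|^2=\langle P_{H_j}g,\Phi_{T_j}a\rangle$. For non-zero $a$ satisfying the conditions, Cauchy–Schwarz gives
$$a^TG_j'a\ge\frac{\|g\|^4}{\|\Phi_{T_j}a\|^2}\ge\gamma^2\delta^3\|a\|^2 .$$
So at most $q=3\delta n_j+2\dim Z_j$ eigenvalues of $G_j'$ lie below $\gamma^2\delta^3$.

*Step 2: pruning.* In step 3 of the algorithm, apply Lemma 10 to $G_j'$ with $s=b=\gamma^2\delta^4$. The number of deleted indices is at most
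$$2b\Big(\frac qb+\frac{n_j}{\gamma^2\delta^3}\Big)=8\delta n_j+4\dim Z_j,$$
which gives the bound on $\dim U_j$.

Let $D$ have columns $\chi_i$, $i\in F_j$. Set $\tilde V_j=D(D^TD)^{-1}$ and $V_j=P_{W_j}\tilde V_j$. The columns of $\tilde V_j$ lie in $E_j$, so those of $V_j$ lie in $W_j\cap Z_j^\perp$. Moreover, $V_j^T\Phi_{F_j}=\tilde V_j^TD=I$ and $\|V_j\|^2\le\|\tilde V_j\|^2\le1/b$. The hypotheses of Lemma 12 therefore hold.

*Step 3: bounding $\|V\|$.* Let $j$ and $l$ range over the levels of one parity. Given coefficient vectors $c_j$, write
$$u_j=\tilde V_jc_j,\qquad v_j=P_{W_j}u_j,\qquad v=\sum_jv_j .$$
If $l\le j$, then $v_l\in W_l\subseteq W_j$ by (O1), so $\langle v_j,v_l\rangle=\langle u_j,v_l\rangle$. If $l>j$, then $u_j\in H_j\subseteq Z_l$, so $\langle u_j,v_l\rangle=0$. Consequently,
$$\|v\|^2\le2\sum_j\sum_{l\le j}\langle v_j,v_l\rangle=2\Big\langle\sum_ju_j,\,v\Big\rangle .$$
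The vectors $u_j\in H_j\cap H_{j-2}^\perp$ are mutually orthogonal, so
$$\|v\|^2\le4\sum_j\|u_j\|^2\le\frac4b\sum_j\|c_j\|^2.$$
Combining the two parities gives $\|V\|^2\le8/b$. Lemma 12 now yields $K_{SS}\succeq\frac{b^2}{56\Lambda}I$, as claimed. ∎

## Appendix C. Inducing Points

### C.1 Proof of Theorem 4

*Parameters.* Let $L=\log\kappa>1$ and $\theta=\varepsilon/(96c_0L)$. Let $J\ge0$ be the smallest integer with $\theta^{-J}\varepsilon/(2R)\ge\lambda_1$, and set
$$t_j=\theta^{\,j-J}\frac{\varepsilon}{2R}.$$
Then $t_0\ge\lambda_1$, and $t_j<\lambda_1\le1$ for $1\le j\le J$. Since $1/\theta\ge\max(e,2/\varepsilon)$, we have $J\le2+L$, so $J+1\le4L$.

*Pools.* For $1\le j\le J$, apply Result 11 to $u_i=\sqrt{p_i}\,(C+t_jI)^{-1/2}\varphi_i$. Here
$$\sum_i\|u_i\|^2=\sum_i\frac{\lambda_i}{\lambda_i+t_j}\le m_j:=\min\Big(\frac1{t_j},\,R+\frac{\tau_R}{t_j}\Big),$$
and $m_j\ge1$. We obtain $C_j=\sum_i\alpha_{ji}\varphi_i\varphi_i^T$, with at most $c_0m_j$ non-zero weights $\alpha_{ji}\ge0$, such that
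$$C\preceq2C_j+t_jI,\qquad\qquad C_j\preceq\tfrac12(3C+t_jI).\tag{3}$$
Taking the trace of the second inequality over the range of $C_j$ gives $\sum_i\alpha_{ji}\le(3+c_0)/2\le2c_0$.

Let $Q_j=\{i:\alpha_{ji}\ge\theta t_j\}$. Then $n_j\le c_0m_j\le c_0/t_j$, and the weights outside $Q_j$ sum to at most $c_0\theta$.

Run version (a) of Algorithm 1 with
$$\gamma=\theta,\qquad\delta=\theta^2,\qquad\Lambda=\theta^{-3}.$$
By (1) and Theorem 6(a),
$$\dim U_j\le\frac{c_0}{t_j}\Big(2\theta^2+\frac{\theta^2}{1-\theta}+\theta^4+\theta^2\Big)\le\frac{6c_0\theta}{t_{j-1}} .$$
Set $r_0=0$ and $r_j=\lfloor6c_0\theta/t_{j-1}\rfloor$. This sequence is non-decreasing, and $\dim U_j\le r_j$.

*Accuracy.* Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $P_{\langle S\rangle^\perp}CP_{\langle S\rangle^\perp}$, padded with zeros. Then $\operatorname{err}(S)=\sum_i\mu_i$ and $\mu_i\le\lambda_i$.

Fix $1\le j\le J$, and let $P$ project onto $(\langle S\rangle+U_j)^\perp$. By (2) and the two bounds on the weights,
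$$\operatorname{tr}(PC_jP)\le2c_0\theta+c_0\theta=3c_0\theta.$$
The range of $P$ has codimension at most $r_j$ in $\langle S\rangle^\perp$. By Cauchy interlacing and (3), $\mu_{r_j+i}$ is therefore at most $t_j$ plus the $i$th eigenvalue of $2PC_jP$. It follows that
$$\sum_{i>r_j}\max(\mu_i-t_j,0)\le6c_0\theta.\tag{4}$$
This also holds for $j=0$, because $\mu_1\le\lambda_1\le t_0$.

For each $j<J$, apply (4) to the indices $r_j<i\le r_{j+1}$. Apply it with $j=J$ to the indices $r_J<i\le R$. All remaining indices exceed $R$, and for them we use $\mu_i\le\lambda_i$. This gives
$$\operatorname{err}(S)\le\sum_{j=0}^{J-1}\big(r_{j+1}t_j+6c_0\theta\big)+\big(Rt_J+6c_0\theta\big)+\tau_R\le12c_0\theta(J+1)+\frac\varepsilon2+\tau_R\le\tau_R+\varepsilon .$$

If $S$ is empty, as when $J=0$, replace it by a single point, for which the remaining claims are trivial. We now assume that $S$ is non-empty.

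*Size.* We have $n_J\le c_0R(1+2\tau_R/\varepsilon)$ and $\sum_{j<J}n_j\le2c_0\theta/t_J\le R$.

*Stability.* Theorem 6(a) gives
$$\lambda_{\min}(K_{SS})\ge\frac{\theta^9}{7J}\gtrsim\frac{\varepsilon^9}{L^{10}} .$$
By the definition of $Q_j$ and (3), $\|\Phi_{Q_j}\|^2\le\|C_j\|/(\theta t_j)\le2\lambda_1/(\theta t_j)$. Summing over $j$,
$$\lambda_{\max}(K_{SS})\le\frac{4\lambda_1}{\theta t_J}=\frac{8R\lambda_1}{\theta\varepsilon}\lesssim\frac{\kappa L}{\varepsilon^2}.$$
Dividing gives the bound on the condition number. ∎

### C.2 Proof of Theorem 7

Let $\theta=\varepsilon/(36\Lambda)$. Group the points of positive weight into the pools
$$Q_j=\{i:\theta^j<p_i\le\theta^{j-1}\}.$$
At most $N$ pools are non-empty, and the algorithm skips the others. If $Q_j$ has total weight $\pi_j$, then $n_j\le\pi_j\theta^{-j}$.

Run version (b) of Algorithm 1 with $\gamma=\varepsilon/2$, $\delta=\theta^2$ and the given $\Lambda$. Since $A_j\preceq\Lambda I$, every $Y_j$ is trivial, so $\dim Z_j\le\sum_{l\le j-2}n_l$.

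Let $P_j$ project onto the orthogonal complement of $\langle S\rangle$ inside $\langle S\rangle+U_j$. By (2), each $i\in Q_j$ satisfies $\operatorname{dist}^2(\varphi_i,\langle S\rangle)\le\gamma+\|P_j\varphi_i\|^2$. Also, $\sum_i\|P_j\varphi_i\|^2\le\Lambda\dim U_j$. Hence
$$\begin{aligned}\operatorname{err}(S)&\le\gamma+\Lambda\sum_j\theta^{j-1}\dim U_j\\&\le\gamma+\Lambda\Big(8\theta\sum_j\pi_j+5\sum_l\pi_l\sum_{j\ge l+2}\theta^{\,j-1-l}\Big)\le\gamma+18\Lambda\theta=\varepsilon .\end{aligned}$$
Finally, Theorem 6(b) gives $\lambda_{\min}(K_{SS})\ge\gamma^4\theta^{16}/(56\Lambda)\gtrsim\varepsilon^{20}/\Lambda^{17}$. ∎

## Appendix D. Lower Bounds

Here we prove Proposition 3.

**(a)** Take $K=\frac12(I+\mathbf 1\mathbf 1^T)$ and $R=N\ge4$, so that $\kappa=(N+7)/2$. Every unselected point has conditional variance at least $\lambda_{\min}(K)=1/2$. Thus $\operatorname{err}(S)\le1/4$ forces $|S|\ge N/2$, and then $\operatorname{cond}(K_{SS})=|S|+1\ge\kappa/3$.

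**(b)** This is the standard example showing that restricted invertibility is sharp (see Marcus et al., 2017, Section 1). We use Szarek (1991, Theorem 1.2): for an $n\times n$ matrix with independent $\mathrm N(0,1/n)$ entries and $1\le q\le n/2$, the $(n-q)$th largest singular value is at most $c_1q/n$, except with probability $c_2e^{-c_3q^2}$. Here $c_1,c_2,c_3>0$ are absolute constants.

Draw $g_1,\dots,g_{4n}\sim\mathrm N(0,I_n/n)$ independently, and let $q=\lceil16\varepsilon n\rceil$. With probability tending to one as $n\to\infty$, all of the following hold.

* Every $\|g_i\|^2$ lies in $[1/2,2]$.
* The eigenvalues of $\sum_ig_ig_i^T$, whose extremes converge to $1$ and $9$, lie in $[1/2,10]$.
* Szarek's bound holds for every choice of $n$ of the vectors, by a union bound over at most $2^{4n}$ choices.

Fix such an outcome, and take $\varphi_i=g_i/\|g_i\|$ and $R=n$. Then $I/(16n)\preceq C\preceq5I/n$ on $\mathbb R^n$, so $\kappa\le8$, and $\operatorname{err}(S)\le\varepsilon$ forces $|S|\ge n-q$.

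Choose $n-q$ indices of $S$ and extend them to a set of $n$ indices. By interlacing, the matrix of the chosen $n-q$ vectors $g_i$ has smallest singular value at most $c_1q/n$. Therefore $\lambda_{\min}(K_{SS})\le2(c_1q/n)^2\lesssim\varepsilon^2$.

**(c)** Take $K=(1+\frac1N)I-\frac1N\mathbf 1\mathbf 1^T$ and $R=N$. The eigenvalues of $K$ are $1+\frac1N$ and $\frac1N$, so $\kappa\le5$ and $\operatorname{cond}(K)=N+1$. Since $K^{-1}=\frac N{N+1}(I+\mathbf 1\mathbf 1^T)$, each point has conditional variance $1/(K^{-1})_{ii}>1/2$ given all the others. Every point must therefore be selected. ∎
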